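# What a Second Action Is Worth: Minimax Regret for Black-Box Predict-then-Optimize Beyond Binary Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan and Frazier (2024) showed that their Empirical Soft Regret (ESR) loss is asymptotically optimal for binary decisions when both rewards are seen at each training context. They asked for extensions to discrete and continuous actions. We determine how well any extension can do when rewards are deterministic, $m$ actions are chosen non-adaptively at each of $n$ contexts, and the policy class is a worst-case class of size $N$. Let $v=(\log N)/n\le1$.

With $K$ actions, $N\ge K^4$, paired data and a class containing an optimal policy, the minimax regret has order $\min\{1,\sqrt{Kv},K^{3/2}v\}$ if the best action is unique. If ties are allowed, $K^{3/2}$ becomes $K^2$.

With $d$-dimensional actions, strongly concave $\beta$-Hölder rewards ($\beta\ge2$) and $N\ge n^d$, the minimax regret against the best policy in the class has order $v^\gamma$, where $\gamma=\min\{1,\,2(\beta-1)/(2\beta+d-2s)\}$ and $s=\min\{\beta,m-1\}$. Assuming that the class contains an optimal policy changes this exponent only for paired data, where it raises $s$ from 1 to 2. The bounds match up to constants, except in two borderline cases where they match up to logarithms.

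## 1 Introduction

In black-box predict-then-optimize, a model is fitted to logged contexts, actions and rewards, and is then frozen and used to make decisions. The reward $f(x,w)$ of action $x$ in context $w$ is an unknown function, observed only at the logged actions. Tan and Frazier (2024) train on the difference between two rewards at the same context. This cancels the *level*, the part of the reward that depends on the context alone.

Their guarantee is for binary actions, where a pair of rewards reveals everything about a context. With more actions, a pair still cancels the level but leaves most rewards hidden. For example, a recommender may log two articles out of twenty, or an engineer may run a deterministic simulator at two settings of ten controls. Tan and Frazier name discrete and continuous actions as the next step for their method.

We prove lower bounds for both extensions. They hold for every training loss and every way of choosing the logged actions from the context without looking at rewards. We also give methods that attain them. Three findings stand out; §5 gives the exact conditions.

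1. **Pairs out of $K$ actions cost $K^{3/2}$.** If the class contains an optimal policy and the best action is unique, the regret for large $n$ has order $K^{3/2}(\log N)/n$. Allowing ties, or keeping only the sign of each reward difference, costs another factor $\sqrt K$.
2. **Each extra continuous action removes two dimensions from the exponent.** For strongly concave $\beta$-Hölder rewards, this continues until $m-1$ reaches $\beta$ or the rate becomes $(\log N)/n$.
3. **Paired data are exceptional.** In the same continuous setting, if the class contains an optimal policy, the second action removes four dimensions and the third removes none.

The main difficulty is that the continuous lower bound must cover every arrangement of the $m$ actions. Nearby actions reveal derivatives of a noiseless reward, and we must hide the maximizer from all of them without moving it from context to context. We show that this is possible unless the maximizer is close to a set of dimension at most $m-2$ determined by the actions.

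We review earlier work in §2, set up the problem in §3, and describe the methods in §4. The theorems are in §5, examples in §6, and open questions in §7.

## 2 Related Work

| Area | Difference from this paper |
|---|---|
| Predict-then-optimize | Guarantees for data that reveal all rewards at a context |
| Contextual bandits with several observations | Square-root rates, or a correct model of the rewards |
| Zeroth-order optimization | Adaptive queries, or one passive query per sample |
| Regression with derivative data | Prescribed measurements with independent noise |

*Table 1: The closest lines of work.*

### 2.1 Predict-then-optimize

Elmachtoub and Grigas (2022) study objectives of known form, for which each record determines the reward of every action. Tan and Frazier (2024) drop the known form and prove consistency for paired binary data. We keep their deterministic rewards and their best-in-class benchmark. Wang, Blanchet and Glynn (2026) obtain fast rates for continuous actions from the regularity of an estimated value function. Our question is how the rate depends on the number of actions logged per context.

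### 2.2 Contextual Bandits

Observing $m$ of $K$ rewards is known to replace $K$ by $K/m$ in square-root regret bounds (Seldin et al., 2014; Amin et al., 2015). The square-root term of Theorem 5.1 is this known effect. The contribution of that theorem is the sharp terms of order $1/n$.

The closest offline work is Lee et al. (2026), who regress on reward differences within a context. They allow noise, but require the reward to lie in a known class up to an arbitrary level. Even our stronger specification assumption requires only that the *maximizer* lie in the class.

### 2.3 Zeroth-Order Optimization

Two evaluations of one random function give much faster rates than one when queries are adaptive (Agarwal, Dekel and Xiao, 2010; Duchi et al., 2015). Logged data cannot be steered toward the optimum in this way.

For one noisy evaluation per sample under a passive design, the optimal rate is $n^{-2(\beta-1)/(2\beta+d)}$ (Tsybakov, 1990; Akhavan, Gogolashvili and Tsybakov, 2022). Our case $m=1$ recovers this exponent. We know of no earlier minimax rates over all non-adaptive designs with $m\ge2$.

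Our gain for pairs uses the fact that gradient noise vanishes at a common optimum. This is familiar from the interpolation regime of stochastic gradient methods (Ma, Bassily and Belkin, 2018).

### 2.4 Regression with Derivative Data

Hall and Yatchew (2007) showed that data on derivatives can lower the effective dimension of nonparametric regression. Our upper bound uses the same effect through finite differences. Our lower bound shows that no other use of $m$ evaluations gives a better exponent.

## 3 Model

Contexts $w_1,\dots,w_n$ are drawn independently from an unknown distribution $P$. We take them in $[0,1]$, although the upper bounds hold on any context space. The reward $f(x,w)$ is deterministic and measurable, with no smoothness in $w$.

A *policy* maps contexts to actions and has value $V(\pi)=\mathbb E f(\pi(w),w)$. We are given a class $\Pi$ of at most $N$ policies, such as the decision rules $\arg\max_x\hat f_\theta(x,w)$ of $N$ models. The class is **well specified** if some $\pi^*\in\Pi$ maximizes $f(\cdot,w)$ for every $w$.

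A *design* draws a tuple $S_i$ of $m$ actions at context $w_i$, independently across records. Its distribution may depend on $w_i$, $n$ and $\Pi$, but not on rewards. The learner sees the contexts, the design's random choices, and $f(x,w_i)$ for $x\in S_i$. It returns any policy $\hat\pi$, not necessarily in $\Pi$. *Paired data* means $m=2$.

The minimax regret is
$$
\mathcal R=\sup_{|\Pi|\le N}\ \inf_{\text{design, learner}}\ \sup_{P,f}\ \mathbb E\Big[\max_{\pi\in\Pi}V(\pi)-V(\hat\pi)\Big].
$$
In the *best-in-class problem*, $f$ ranges over all rewards satisfying the relevant assumption in §5. In the *well-specified problem*, it must also make $\Pi$ well specified.

Throughout, $4\le N\le e^n$ and $v=(\log N)/n$.

## 4 Methodology

### 4.1 Discrete actions

Suppose there are $K$ actions, and put $\kappa=K/m$. Draw each $S_i$ uniformly among the subsets of size $m$.

Say that a record *refutes* $\pi$ if $\pi(w_i)\in S_i$ and another action in $S_i$ has a strictly larger reward. An optimal policy is never refuted. Among the unrefuted policies, return one that maximizes the importance-weighted value
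$$
\frac{\kappa}{n}\sum_{i=1}^n\mathbf 1\{\pi(w_i)\in S_i\}\,f(\pi(w_i),w_i).
$$
When the best action is unique, unrefuted policies rarely disagree. Their value differences can therefore be estimated with low variance.

### 4.2 Continuous actions

Let the actions lie in $\mathcal X=[-1,1]^d$, and let $\beta\ge2$ be the smoothness of the reward in the action. Define
$$
s=\begin{cases}2&\text{in the well-specified problem with }m=2,\\ \min\{\beta,m-1\}&\text{otherwise,}\end{cases}
\qquad D=d+2-2s. \tag{1}
$$

**Design.** Put $p=m+\lceil\beta\rceil$ and $h_j=2^{-j}/(8p)$. Let $J\ge0$ be the least integer with $2^{-J}\le v^{1/(2\beta-2+\max\{D,0\})}$.

A *stencil at scale $j$* consists of $m$ consecutive points of the grid $h_j\mathbb Z^d\cap\mathcal X$ along a coordinate direction. Let $M_j$ be the number of such stencils. The design draws a scale $j\in\{0,\dots,J\}$ with probability
$$
q_j=\frac{h_j^{-D/2}}{\sqrt B},\qquad B=\Big(\sum_{j=0}^Jh_j^{-D/2}\Big)^2,
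$$
and then a uniform stencil $S$ at that scale.

For $F=f(\cdot,w)$, let $\Delta_SF$ be the forward difference of order $m-1$ along $S$. At scale $0$, use instead the difference of order $\min\{1,m-1\}$ at the start of $S$. A difference of order zero is a function value.

**Gradient estimate.** For $a\in[-\frac12,\frac12]^d$, interpolate $F$ on the nodes $h_j(\lfloor a/h_j\rfloor+\{0,\dots,p\}^d)$ by a polynomial of degree at most $p$ in each coordinate. Let $\Lambda_jF(a)$ be its gradient at $a$, and set $\Lambda_{-1}=0$. Appendix A.3 gives vectors $\omega_S(a)$, not depending on $F$, such that
$$
\Lambda_jF(a)-\Lambda_{j-1}F(a)=\sum_{S\text{ at scale }j}\omega_S(a)\,\Delta_SF. \tag{2}
$$
One record then gives an unbiased estimate of $\Lambda_\ell F(a)$ for every $a$ and every $\ell\le J$:
$$
\widehat\nabla_\ell(a)=\mathbf 1\{j\le\ell\}\,\frac{M_j}{q_j}\,\omega_S(a)\,\Delta_SF.
$$
Sampling one term of a telescoping sum is the randomized multilevel idea of Rhee and Glynn (2015).

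**Learner.** Fix a small constant $\theta>0$. For a vector $u$, let $\ell(u)$ be the least $j\le J$ with $h_j\le\theta|u|$, or $J$ if there is none.

Start with uniform weights $\mu_1$ on $\Pi$ and pass once through the data. At record $i$, form the policy $\bar\pi_i=\sum_\pi\mu_i(\pi)\pi$ and compute
$$
u_\pi=\pi(w_i)-\bar\pi_i(w_i),\qquad
Z_i(\pi)=\big\langle\widehat\nabla_{\ell(u_\pi)}(\bar\pi_i(w_i)),\,u_\pi\big\rangle-\tfrac14|u_\pi|^2 .
$$
Let $Y_i(\pi)$ be $Z_i(\pi)$ clipped to $[-\tau,\tau]$, where $\tau$ is a large constant times $B$. Update $\mu_{i+1}(\pi)\propto\mu_i(\pi)e^{Y_i(\pi)/\tau}$. Finally, return $\hat\pi=\frac1n\sum_i\bar\pi_i$.

This combines mirror averaging (Juditsky, Rigollet and Tsybakov, 2008) with a quadratic surrogate for regret, as in van Erven and Koolen (2016). For $m\ge2$ it uses only reward differences, so it ignores the level, as ESR does on paired data.

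## 5 Theory

We begin with finitely many actions.

**Assumption A.** There are $K$ actions, $2\le m\le K$, and rewards lie in $[0,1]$.

**Theorem 5.1.** *Consider the well-specified problem under Assumption A, with $N\ge K^4$ and $\kappa=K/m$. Up to absolute constants:*

*(a) If the best action is unique at every context, then $\mathcal R\asymp\min\{1,\sqrt{\kappa v},\kappa^{3/2}v\}$.*

*(b) If ties are allowed, then $\mathcal R\asymp\min\{1,\sqrt{\kappa v},\kappa^2v\}$.*

*(c) If the learner sees only the ranking of the $m$ rewards, then $\mathcal R\asymp\min\{1,\kappa^2v\}$, with or without ties for the best action.*

All three rates equal $v$ when $K=m=2$, so the binary case cannot distinguish them.

For continuous actions we require curvature and smoothness in the action.

**Assumption B.** The actions form $\mathcal X=[-1,1]^d$, and policies in $\Pi$ take values in $[-\frac12,\frac12]^d$. There are known constants $\beta\ge2$ and $L\ge4d$ such that each $F=f(\cdot,w)$ satisfies the following.

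- The function $F(x)+|x|^2/2$ is concave.
- All partial derivatives of $F$ of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$.
- Those of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

Under this assumption, implied constants may depend on $d,\beta,m,L$.

**Theorem 5.2.** *Suppose Assumption B holds and $N\ge n^d$. In either the best-in-class or the well-specified problem, with $s$ given by (1),*
$$
\mathcal R\asymp v^\gamma,\qquad \gamma=\min\Big\{1,\ \frac{2(\beta-1)}{2\beta+d-2s}\Big\},
$$
*with two exceptions. If $d+2=2s$, the upper bound has an extra factor $\log^2(e/v)$. In the well-specified problem with $m=d=3$, the lower bound loses a factor $\log(e/v)$.*

The conditions $N\ge K^4$ and $N\ge n^d$ are used only for the lower bounds. Some such condition is needed: if $N\le m$, a design can evaluate every policy at every context.

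The next result shows that the gain from continuous pairs depends on how they are chosen.

**Proposition 5.3.** *Suppose Assumption B holds and $d\ge5$. If the design consists of two independent uniform actions, then the minimax regret for that design is $\gtrsim v^{2(\beta-1)/(2\beta+d)}$, even in the well-specified problem. This is the rate for $m=1$.*

The proofs are in Appendix A.

## 6 Examples

### 6.1 Averaging ESR over pairs

The obvious extension of ESR averages it over uniformly sampled pairs. It is inconsistent already for three actions.

Take one context with rewards $(1,\frac23,0)$, and two models with predictions $(2,0,1)$ and $(1,2,0)$. The first has regret $0$ and the second has regret $\frac13$. With $\phi(t)=1/(1+e^{kt})$, their ESR losses summed over the three pairs are
$$
\tfrac13\phi(2)+\phi(1)+\tfrac23\phi(-1)\qquad\text{and}\qquad\tfrac13\phi(-1)+\phi(1)+\tfrac23\phi(2).
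$$
The first exceeds the second by $\frac13(\phi(-1)-\phi(2))>0$. With enough data, this loss therefore selects the wrong model for every smoothing parameter $k>0$.

### 6.2 Exponents in eight dimensions

| Actions per context | 1 | 2 | 3 | 4 | 5 or more |
|---|---|---|---|---|---|
| Best in class | 3/8 | 3/7 | 1/2 | 3/5 | 3/4 |
| Well specified | 3/8 | **1/2** | 1/2 | 3/5 | 3/4 |

*Table 2: The exponent $\gamma$ for $d=8$ and $\beta=4$. Independent uniform pairs cannot improve on $3/8$.*

## 7 Conclusion and Future Work

For worst-case finite classes and non-adaptive logging, we found the minimax regret for well-specified discrete problems, and the minimax exponent for smooth strongly concave continuous problems. No extension of ESR can improve on these rates in these settings.

Three questions remain. The two logarithmic gaps in Theorem 5.2 are open. Our methods enumerate the policy class, and we do not know whether a loss suited to gradient training attains the same rates. Finally, our upper bounds need exact rewards at exactly repeated contexts, and it would be useful to know how much of the gain survives nearest-neighbor pairing.

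## Appendix A: Proofs

### A.1 A reduction for the lower bounds

Write $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, and use the same notation for random variables with these laws. The quantity $H^2$ is at most 2, is subadditive over products, and does not increase under a common map. Also $H$ is a metric and $\mathrm{TV}\le H$.

The following is Assouad's method (Tsybakov, 2009, Chapter 2), with a hidden index $c$ that the design cannot know.

**Lemma A.1.** *Let $|\mathcal C|\le\sqrt N$. For $c\in\mathcal C$ and $\sigma=\pm1$, let $F_{c,\sigma}$ be a random admissible reward function of the action. Let $x_{c,\sigma}$ be a permitted policy value that maximizes its mean. Put $\mathrm{gap}_{c,\sigma}(x)=\mathbb E[F_{c,\sigma}(x_{c,\sigma})-F_{c,\sigma}(x)]$, and suppose that*
$$
\mathrm{gap}_{c,+}(x)+\mathrm{gap}_{c,-}(x)\ge g\quad\text{for all }c,x.
$$
*Then there is a class of at most $N$ policies with the following property. If a design satisfies, at every context,*
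$$
\frac1{|\mathcal C|}\sum_c\mathbb E_S\,H^2\big(F_{c,+}|_S,\ F_{c,-}|_S\big)\le\lambda, \tag{3}
$$
*then every learner has worst-case regret $\gtrsim g\min\{1,v/\lambda\}$.*

*If $x_{c,\sigma}$ maximizes every realization of $F_{c,\sigma}$, the hard instances are well specified. For ranking feedback, it suffices that (3) holds for the rankings.*

*Proof.* Let $T=\lfloor\frac12\log_2N\rfloor$, so $T\gtrsim\log N$. Split $[0,1]$ into intervals $I_0,\dots,I_T$. On $I_0$, use one fixed admissible reward with a unique maximizer, and let all policies play that maximizer.

For $c\in\mathcal C$ and $\boldsymbol\sigma\in\{\pm1\}^T$, let $\pi_{c,\boldsymbol\sigma}$ play $x_{c,\sigma_j}$ on $I_j$. There are at most $|\mathcal C|2^T\le N$ such policies.

Put $q=\min\{1,T/(4n\lambda)\}$. Let $P$ spread mass $q/T$ uniformly over $M$ points of each $I_j$ with $j\ge1$, and put the rest on $I_0$. Draw $c$ and $\boldsymbol\sigma$ uniformly. At each support point in $I_j$, let $f(\cdot,w)$ be an independent copy of $F_{c,\sigma_j}$, and reuse one of these copies on the rest of $I_j$. Every outcome is a deterministic admissible instance.

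For an independent test context $w$, the average regret is at least
$$
\mathbb E\big[f(\pi_{c,\boldsymbol\sigma}(w),w)-f(\hat\pi(w),w)\big].
$$
With probability at least $1-(n+1)^2/M$, no context outside $I_0$ repeats among the training and test contexts. Rewards are bounded. Up to an error that vanishes as $M\to\infty$, we may therefore give each of these contexts a fresh copy of its reward function.

In that experiment the records are independent given $(c,\boldsymbol\sigma)$. Flipping $\sigma_j$ changes the law of one record by squared Hellinger distance $(q/T)\lambda_{c,j}$, where the average of $\lambda_{c,j}$ over $c$ is at most $\lambda$. So the average total variation distance between the two laws of the data is at most $\sqrt{nq\lambda/T}\le\frac12$.

The two gaps are nonnegative and sum to at least $g$. Hence the loss at a test context in $I_j$, averaged over $\sigma_j$, is at least $\frac g2(1-\mathrm{TV})$. The loss on $I_0$ is nonnegative. Averaging and summing over $j$ gives $qg/4$. ∎

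### A.2 Proof of Theorem 5.1

**Upper bounds.** Fix $\delta\in(0,1)$ and put $t=\log(2N/\delta)/n$. Two given distinct actions both lie in $S_i$ with probability $\frac{m(m-1)}{K(K-1)}\ge\frac1{2\kappa^2}$.

Let $e(\pi)$ be the probability that $\pi(w)$ is strictly suboptimal. Then $\pi$ is unrefuted with probability at most $\exp(-ne(\pi)/(2\kappa^2))$. So with probability at least $1-\delta/2$, every unrefuted policy satisfies
$$
V(\pi^*)-V(\pi)\le e(\pi)\le2\kappa^2t. \tag{4}
$$
Refutation uses only rankings, so (4) also applies in case (c), where we return any unrefuted policy.

The difference between the importance-weighted terms of $\pi$ and $\pi^*$ is bounded by $\kappa$ in absolute value. Its second moment is at most $2\kappa P(\pi\ne\pi^*)$. Since $\pi^*$ is unrefuted, Bernstein's inequality and a union bound give, with probability at least $1-\delta/2$,
$$
V(\pi^*)-V(\hat\pi)\lesssim\sqrt{\kappa t\,P(\hat\pi\ne\pi^*)}+\kappa t. \tag{5}
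$$

The regret is at most 1, so we may assume $\kappa t\le1$. Then (5) is $O(\sqrt{\kappa t})$. If the best action is unique, then $P(\hat\pi\ne\pi^*)=e(\hat\pi)$, and inserting (4) into (5) gives $O(\kappa^{3/2}t)$. Integrating over $\delta$ replaces $t$ by $O(v)$ and proves all three upper bounds.

**Lower bounds.** Let $\mathcal C$ be the set of pairs $c=(a,b)$ of actions with $a<b$. Put $x_{c,+}=a$ and $x_{c,-}=b$, and give every other action reward 0. Any tuple $S$ meets at most a fraction $2/\kappa$ of these pairs, and contains at most a fraction $\kappa^{-2}$.

*(a)* Let $U$ have a fixed density whose square root is smooth and supported in $[\frac14,\frac34]$. For $\varepsilon\le\frac14$, give $a$ and $b$ the rewards $U+\sigma\varepsilon/2$ and $U-\sigma\varepsilon/2$. The best action is unique, and we may take $g=\varepsilon$.

If $S$ contains exactly one of $a,b$, then $H^2\lesssim\varepsilon^2$. Thus every design satisfies (3) with $\lambda\lesssim\varepsilon^2/\kappa+\kappa^{-2}$, and Lemma A.1 gives
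$$
\mathcal R\gtrsim\min\{\varepsilon,\ \kappa v/\varepsilon,\ \varepsilon\kappa^2v\}.
$$
If $\kappa^2v\le1$, take $\varepsilon=\frac14\kappa^{-1/2}$ to obtain $\kappa^{3/2}v$. Otherwise take $\varepsilon=\frac14\min\{1,\sqrt{\kappa v}\}$.

*(b)* With probability $1-\varepsilon$, give $a$ and $b$ the same reward, a fair bit. With probability $\varepsilon$, give reward 1 to $x_{c,\sigma}$ and 0 to the other. Then $x_{c,\sigma}$ is always optimal and $g=\varepsilon$.

Seeing one of the two rewards gives $H^2=2(1-\sqrt{1-\varepsilon^2})\le2\varepsilon^2$. Seeing both gives $H^2=2\varepsilon$. Therefore
$$
\mathcal R\gtrsim\min\{\varepsilon,\ \kappa v/\varepsilon,\ \kappa^2v\}.
$$
Take $\varepsilon=\min\{1,\sqrt{\kappa v}\}$.

*(c)* Give reward 1 to $x_{c,\sigma}$ and $\frac12$ to the other member of the pair. The ranking depends on $\sigma$ only if $S$ contains both. Apply Lemma A.1 with $g=\frac12$ and $\lambda=2\kappa^{-2}$. ∎

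### A.3 Proof of the upper bound in Theorem 5.2

Let $\pi^*$ be a best policy in $\Pi$. In the well-specified problem, take it to be optimal at every context.

**Step 1: identity (2).** The map $F\mapsto\Lambda_jF(a)$ combines $O(1)$ function values with coefficients $O(1/h_j)$. It is exact on polynomials of degree at most $p$ in each coordinate. Subtracting the Taylor polynomial at $a$ gives
$$
|\Lambda_jF(a)-\nabla F(a)|\lesssim h_j^{\beta-1}. \tag{6}
$$

For $j\ge1$, both $\Lambda_j$ and $\Lambda_{j-1}$ use only the box $h_j(2\lfloor a/h_{j-1}\rfloor+\{0,\dots,2p\}^d)$, which lies in $\mathcal X$. On this box, the common kernel of all coordinate differences of order $m-1$ consists of the polynomials of degree at most $m-2$ in each coordinate. (For $m=1$ it is $\{0\}$.)

Each component of $\Lambda_j-\Lambda_{j-1}$ vanishes on that kernel, so it is a linear combination of those differences. After rescaling by $h_j$, this is one fixed linear system with a bounded right-hand side. Its least-norm solution gives (2) with $|\omega_S(a)|\lesssim1/h_j$. Only $O(1)$ of these vectors are nonzero, and their stencils lie within $O(h_j)$ of $a$.

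For $j=0$, the same argument applies with differences of order $\min\{1,m-1\}$, because $\Lambda_0$ vanishes on constants. The stencils needed lie within $2ph_0=\frac14$ of $a$ in each coordinate, hence in $\mathcal X$.

**Step 2: variance.** Taylor's theorem gives $|\Delta_SF|\lesssim h_j^{\min\{\beta,m-1\}}$. At scale 0 this holds because $h_0$ is a constant.

In the well-specified problem, $\nabla F$ is Lipschitz and vanishes at $\pi^*(w)$. So for $m=2$ and the stencils used in (2), we have $|\Delta_SF|\lesssim h_j(h_j+|a-\pi^*(w)|)$.

In all cases, these stencils therefore satisfy $|\Delta_SF|\lesssim h_j^s(1+|a-\pi^*(w)|/h_j)$. Since $M_j\lesssim h_j^{-d}$,
$$
\mathbb E\big[|\widehat\nabla_\ell(a)|^2\mid w\big]
\lesssim\sum_{j\le\ell}\frac{h_j^{-D}}{q_j}\Big(1+\frac{|a-\pi^*(w)|^2}{h_j^2}\Big)
\le B\Big(1+\frac{|a-\pi^*(w)|^2}{h_\ell^2}\Big). \tag{7}
$$

**Step 3: one update.** Condition on the earlier records and on $w_i$. Write $a=\bar\pi_i(w_i)$ and $u_*=u_{\pi^*}$, and drop the index $i$.

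Take $\theta\le h_0/\sqrt d$. Since $|u_\pi|\le\sqrt d$,
$$
\theta|u_\pi|/2\le h_{\ell(u_\pi)}\le\max\{h_J,\theta|u_\pi|\}.
$$
Use the right inequality in (6), recalling that $\beta\ge2$, and the left inequality in (7). For $\theta$ small enough, we obtain
$$
\Big|\mathbb EZ(\pi)-\langle\nabla F(a),u_\pi\rangle+\tfrac14|u_\pi|^2\Big|\le\tfrac18|u_\pi|^2+b,
\qquad
\mathbb EZ(\pi)^2\le C_1B\big(|u_\pi|^2+|u_*|^2\big),
$$
where $b\lesssim h_J^{2\beta-2}$ and $C_1$ is a constant. Set $\tau=32C_1B$.

Clipping gives $|Y-Z|\le Z^2/\tau$ and $Y^2\le Z^2$. Also $\sum_\pi\mu(\pi)u_\pi=0$. Hence
$$
\mathbb E\sum_\pi\mu(\pi)\Big(Y(\pi)+\frac{Y(\pi)^2}{\tau}\Big)\le b+\tfrac1{16}|u_*|^2,
\qquad
\mathbb EY(\pi^*)\ge\langle\nabla F(a),u_*\rangle-\tfrac7{16}|u_*|^2-b.
$$
Strong concavity gives $\langle\nabla F(a),u_*\rangle-\frac12|u_*|^2\ge F(\pi^*(w))-F(a)$. Subtracting the two bounds yields
$$
\mathbb E\Big[Y(\pi^*)-\sum_\pi\mu(\pi)\Big(Y(\pi)+\frac{Y(\pi)^2}{\tau}\Big)\Big]\ge F(\pi^*(w))-F(a)-2b. \tag{8}
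$$

**Step 4: summation.** The weight update, together with $e^y\le1+y+y^2$ for $|y|\le1$, gives
$$
\sum_i\frac{Y_i(\pi^*)}{\tau}-\log N
\le\sum_i\log\sum_\pi\mu_i(\pi)e^{Y_i(\pi)/\tau}
\le\frac1\tau\sum_i\sum_\pi\mu_i(\pi)\Big(Y_i(\pi)+\frac{Y_i(\pi)^2}{\tau}\Big).
$$
Take expectations, apply (8), and use the concavity of $V$:
$$
\mathbb E[V(\pi^*)-V(\hat\pi)]\le\tau v+2b\lesssim Bv+h_J^{2\beta-2}.
$$
Finally, $B\lesssim h_J^{-D}$ if $D>0$, $B=(J+1)^2$ if $D=0$, and $B\lesssim1$ if $D<0$. The choice of $J$ gives the stated bounds. ∎

### A.4 Proof of the lower bound in Theorem 5.2

We use two published facts.

**Kergin interpolation** (Kergin, 1980; Micchelli, 1980). Let $y_0,\dots,y_k\in\mathbb R^d$ and $\psi\in C^k(\mathbb R^d)$. Let $\Sigma_j=\{t\ge0:t_0+\dots+t_j=1\}$ carry the measure $dt_1\cdots dt_j$. Then the polynomial
$$
y\mapsto\sum_{j=0}^k\int_{\Sigma_j}\nabla^j\psi(t_0y_0+\dots+t_jy_j)[y-y_0,\dots,y-y_{j-1}]\,dt
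$$
agrees with $\psi$ at every $y_i$. It has degree at most $k$ and is linear in $\psi$. If all $|y_i|\le2$, its coefficients are $O(\|\psi\|_{C^k})$, however close together the points are.

**Covering semialgebraic sets** (Yomdin and Comte, 2004, Chapter 5). Let $\mathcal Y\subset\mathbb R^d$ be semialgebraic of dimension at most $k$. For $t\le r$, its intersection with a ball of radius $r$ can be covered by $C(r/t)^k$ balls of radius $t$. The constant $C$ depends only on $d$ and on the number and degrees of the polynomials defining $\mathcal Y$.

**Step 1: the rewards.** Let $r\in(0,1]$, and put $\eta=r^{\beta-1}\le r$ and $\delta=\varepsilon\eta$. Here $\varepsilon\le\frac14$ is a small constant.

Let $\mathcal C=\eta\mathbb Z^d\cap[0,\frac14]^d$. Then $|\mathcal C|\le\eta^{-d}$, and a ball of radius $t\ge\eta$ contains a fraction $O(t^d)$ of $\mathcal C$.

Let $\mathcal Q$ be the space of polynomials of degree at most $\max\{2,m-1\}$, with the Euclidean norm on coefficients. **In the well-specified problem, restrict $\mathcal Q$ to polynomials with no linear term.** Draw $Q\in\mathcal Q$ with density $\varphi^2$, where $\varphi$ is smooth, even and supported in $\{\|Q\|\le\varepsilon\}$.

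Fix a smooth function $\chi$ that is supported in the unit ball and equals 1 on the ball of radius $\frac12$. Put $G(z)=-|z|^2+Q(z)$, and let $G^\circ$ be $G$ with its linear term removed. With $z=x-c$, define
$$
F_{c,\sigma}(x)=G(z)+\Gamma_\sigma(z),\qquad
\Gamma_\sigma(z)=\chi(z/r)\big[G^\circ(z-\sigma\delta e_1)-G^\circ(z)\big].
$$

The bracket is a polynomial with constant term $O(\delta^2)$ and other coefficients $O(\delta)$. Since $\delta\le r$,
$$
\Gamma_\sigma(z)=\varepsilon r^\beta\psi(z/r). \tag{9}
$$
Here $\psi$ is supported in the unit ball and is affine in $Q$. Its derivatives of each fixed order are bounded uniformly in $r$, $\varepsilon$ and $\|Q\|\le1$.

Thus $F_{c,\sigma}$ differs from $-|x-c|^2$ by a function whose Hölder norm and Hessian on $\mathcal X$ are $O(\varepsilon)$. Fix $\varepsilon$ small enough that Assumption B holds.

Put $x_{c,\sigma}=c+\sigma\delta e_1$. If $Q$ has no linear term, then $F_{c,\sigma}(x)=G(x-x_{c,\sigma})$ near $x_{c,\sigma}$. Its gradient vanishes there, so $x_{c,\sigma}$ is its maximizer. This covers every realization in the well-specified problem. In both problems it covers the mean of $F_{c,\sigma}$, which is the function obtained with $Q=0$.

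By strong concavity, Lemma A.1 applies with $g=\delta^2$.

If $D\le0$, take $r=1$ and $\lambda=2$ to obtain $\mathcal R\gtrsim v$. From now on assume $D>0$. We will show that, for every tuple $S=(x_1,\dots,x_m)$,
$$
\frac1{|\mathcal C|}\sum_cH^2\big(F_{c,+}|_S,F_{c,-}|_S\big)\lesssim r^{2\beta+d-2s}, \tag{10}
$$
with an extra factor $\log(e/r)$ in the exceptional case.

Write $z_i=x_i-c$. Call $c$ *near* if some $|z_i|\le r$. Only near points contribute to (10), and they form a fraction $O(r^d)$ of $\mathcal C$. This already proves (10) when $s=\beta$. So assume $s<\beta$, which implies $s\ge m-1$.

**Step 2: hiding the perturbation in $Q$.** Suppose that for each $\sigma$ there is $R_\sigma\in\mathcal Q$, affine in $Q$, such that
$$
R_\sigma(z_i)=\Gamma_\sigma(z_i)\ \text{ for all }i,\qquad\sup_{\|Q\|\le1}\|R_\sigma\|\le\rho.
$$
We claim that
$$
H^2\big(F_{c,+}|_S,F_{c,-}|_S\big)\lesssim\min\{1,\rho^2\}. \tag{11}
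$$

The observations are $-|z_i|^2+(Q+R_\sigma)(z_i)$. They are the image of $Q+R_\sigma$ under a map that does not depend on $\sigma$.

For small $\rho$, the affine map $A:Q\mapsto Q+R_\sigma$ is invertible. The square root of the density of $A(Q)$ is $|\det A|^{-1/2}\varphi\circ A^{-1}$. It differs from $\varphi$ by $O(\rho)$ uniformly and is supported in a fixed ball. So $H(A(Q),Q)\lesssim\rho$, and the triangle inequality gives (11). For $\rho$ bounded away from zero, (11) is trivial.

**Step 3: interpolation.** Let $c$ be near, and put $y_i=z_i/r$. Define
$$
\Phi(y)=\prod_{i:\,|y_i|>2}\Big(1-\frac{\langle y,y_i\rangle}{|y_i|^2}\Big).
$$
This polynomial has bounded coefficients and is at least $2^{-m}$ on the unit ball. So $\psi/\Phi$, extended by zero outside that ball, is smooth with bounded $C^m$ norm.

Take the Kergin interpolant of $\psi/\Phi$ at the points with $|y_i|\le2$, and multiply it by $\Phi$. The product has degree at most $m-1$, has bounded coefficients, and agrees with $\psi$ at all $m$ points.

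Rescaling by (9) gives a polynomial that is affine in $Q$ and agrees with $\Gamma_\sigma$ at all $z_i$. Its coefficients of degree $j\le m-1$ are $O(r^{\beta-j})$.

In the best-in-class problem, or if $m=1$, this polynomial lies in $\mathcal Q$. Then $\rho\lesssim r^{\beta-s}$, and (10) follows from (11).

It remains to treat the well-specified problem with $m\ge2$, where $s=\max\{2,m-1\}$. There we must replace the linear term $\langle\xi,z\rangle$, which has $|\xi|\lesssim\eta$, by terms that are allowed in $\mathcal Q$.

**Step 4: replacing the linear term by a quadratic.** For weights $\alpha\in\mathbb R^m$ with $\sum_i\alpha_i=0$, put
$$
b_\alpha=\sum_i\alpha_ix_i,\qquad E_\alpha=\sum_i\alpha_ix_ix_i^\top,\qquad
W_\alpha=\sum_i\alpha_iz_iz_i^\top=E_\alpha-b_\alpha c^\top-cb_\alpha^\top .
$$
Define the set
$$
\mathcal Y_S=\Big\{y_\alpha=\big(I-\tfrac12b_\alpha b_\alpha^\top\big)E_\alpha b_\alpha\ :\ \textstyle\sum_i\alpha_i=0,\ |b_\alpha|=1\Big\}.
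$$
It does not depend on $c$. It is a polynomial image of an algebraic set of dimension at most $m-2$. By the Tarski–Seidenberg theorem, it is semialgebraic of dimension at most $m-2$, with complexity bounded in terms of $m$ and $d$. For two distinct points, it is their midpoint.

If $|b_\alpha|=1$, then $(I+b_\alpha b_\alpha^\top)^{-1}=I-\frac12b_\alpha b_\alpha^\top$, and so
$$
W_\alpha b_\alpha=(I+b_\alpha b_\alpha^\top)(y_\alpha-c).
$$
Hence $\|W_\alpha\|_F\ge|y_\alpha-c|$.

Write $t_c=\operatorname{dist}(c,\mathcal Y_S)$, with $t_c=\infty$ if the set is empty, and suppose $t_c>0$. By homogeneity,
$$
|b_\alpha|\le\|W_\alpha\|_F/t_c\quad\text{whenever }\textstyle\sum_i\alpha_i=0.
$$
So $W_\alpha\mapsto\langle\xi,b_\alpha\rangle$ is a well-defined linear functional on the space of matrices $W_\alpha$, of norm at most $|\xi|/t_c$. Let $\Omega$ be the matrix in that space that represents it. Then $\Omega$ is linear in $\xi$, $\|\Omega\|_F\le|\xi|/t_c$, and
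$$
\sum_i\alpha_i\big(\langle\xi,z_i\rangle-z_i^\top\Omega z_i\big)=0\quad\text{whenever }\textstyle\sum_i\alpha_i=0 .
$$

It follows that $\langle\xi,z_i\rangle-z_i^\top\Omega z_i$ has the same value for all $i$. Evaluating at a point with $|z_i|\le r$ shows that this value is $O(r^\beta+\eta/t_c)$.

Replace $\langle\xi,z\rangle$ in the interpolant by this constant plus $z^\top\Omega z$. The result lies in $\mathcal Q$ and meets the conditions of Step 2 with $\rho\lesssim r^{\beta-s}+\eta/t_c$. Thus, for near $c$,
$$
H^2\big(F_{c,+}|_S,F_{c,-}|_S\big)\lesssim r^{2\beta-2s}+\min\{1,\eta^2/t_c^2\}. \tag{12}
$$
This also holds, trivially, when $t_c=0$.

**Step 5: averaging over $c$.** The first term of (12) contributes $O(r^{2\beta+d-2s})$ to (10).

For the second, let $\eta\le t\le r$. Cover the part of $\mathcal Y_S$ within $3r$ of the points of $S$ by $O((r/t)^{m-2})$ balls of radius $t$. Every near $c$ with $t_c\le t$ lies within $3t$ of one of their centers. Such points therefore form a fraction $O(r^{m-2}t^\nu)$ of $\mathcal C$, where $\nu=d-m+2$.

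Splitting according to the size of $t_c$, the second term contributes at most a constant times
$$
\frac{\eta^2}{r^2}\,r^d+\sum_{t\in\{\eta,2\eta,4\eta,\dots\},\ t\le r}\frac{\eta^2}{t^2}\,r^{m-2}t^\nu . \tag{13}
$$

Since $s$ is an integer here, $D>0$ means $d\ge2s-1$. There are three cases.

- If $m=2$, then $\nu=d\ge3$.
- If $m\ge4$, then $d\ge2m-3$, so $\nu\ge m-1\ge3$.
- If $m=3$, then $\nu=d-1\ge2$, with equality only when $d=3$.

When $\nu\ge3$, the sum is geometric and (13) is $O(\eta^2r^{d-2})=O(r^{2\beta+d-4})$. This is $O(r^{2\beta+d-2s})$ because $s\ge2$. When $m=d=3$, the same bound holds with an extra factor $\log(e/r)$. This proves (10).

**Step 6: conclusion.** Take $r=v^{1/(2\beta+d-2s)}$. Then $\eta^2=v^\gamma\ge v\ge1/n$, so $|\mathcal C|\le n^{d/2}\le\sqrt N$.

Because (10) holds for every tuple, every design satisfies (3) with $\lambda\lesssim v$. In the exceptional case it does so with $\lambda\lesssim v\log(e/v)$. Lemma A.1 with $g=\varepsilon^2v^\gamma$ completes the proof. ∎

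### A.5 Proof of Proposition 5.3

Use the well-specified construction of A.4 with $m=2$ and $\mathcal C=\{0\}$. The points $z_1,z_2$ are now independent and uniform on $\mathcal X$. If neither lies within $r$ of the origin, the Hellinger distance is zero. By symmetry, suppose $|z_1|\le r$.

If $|z_2|>2r$, apply (11) with
$$
R_\sigma(z)=\Gamma_\sigma(z_1)\,\frac{|z_2|^2-|z|^2}{|z_2|^2-|z_1|^2},\qquad\rho\lesssim\frac{r^\beta}{|z_2|^2}.
$$
For $d\ge5$, the function $|z_2|^{-4}$ is integrable on $\mathcal X$. So these pairs contribute $O(r^{2\beta+d})$ to (3).

If $|z_2|\le2r$, apply (12) with $s=2$ and $t_c=|z_1+z_2|/2$. (When $\beta=2$, that bound is trivial.) These pairs contribute
$$
O\big(r^{2\beta-4}r^{2d}+\eta^2r^{2d-2}\big)=O(r^{2\beta+2d-4}),
$$
which is also $O(r^{2\beta+d})$.

Lemma A.1 with $r=v^{1/(2\beta+d)}$ and $g=\varepsilon^2r^{2\beta-2}$ gives the result. ∎
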